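# A Short Convergence Proof for Boundary-Corrected Conformal Isomap

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for C-Isomap asserts that the distances between $N$ uniform points of a convex region can be recovered from the $k$-nearest-neighbour graph of a conformal image. As printed, it is false: on a cube it fails for every choice of $k$ and of overall scale. We replace the mean neighbour distance in the edge weights by its local minimum. For these corrected weights we give a short elementary proof of the full conclusion: all pairs at once, up to one scale factor, for any $C^1$ conformal embedding of a compact convex region, when $\log N\ll k\ll N$. Under the same hypotheses we identify the limit of the uncorrected algorithm.

## 1 Introduction

This paper concerns the recovery of hidden coordinates from data that have been bent and unevenly magnified. A typical case is a disk projected stereographically onto a sphere. If the hidden points are uniform, the spacing of the observed points reveals the magnification. The C-Isomap algorithm of de Silva and Tenenbaum [1] divides each edge of a neighbourhood graph by the local spacing, then computes shortest paths as in Isomap [2]. The main theorem of [1] says that, with high probability, this recovers the hidden distances with small relative error. It is stated without proof, with a pointer to the methods of Bernstein et al. [3]. We know of no complete published proof.

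Earlier analyses of such graph distances are of two kinds. The first works on the observed manifold and obtains relative error bounds by comparing chords with geodesics, using curvature or reach [3,4]. Taupin [5] extends this to conformal metrics, given a uniformly accurate estimate of the conformal factor. The second kind studies nearest-neighbour graphs in a flat domain. Alamgir and von Luxburg [6] treat pairs whose geodesic avoids the boundary. Arias-Castro, Channarond, Pelletier and Verzelen [7] show that, for unweighted graphs, some such restriction is needed: neighbours are farther apart near the boundary, and paths take shortcuts there.

The same effect defeats C-Isomap, so **the printed theorem cannot be proved without a change**. We keep its hypotheses and its all-pairs conclusion, and change only the estimate of local spacing. What [1] asks of this estimate is that it approximate the conformal factor, and ours does so up to the boundary. Correcting a boundary estimate by borrowing an interior one is an idea found in Sricharan, Raich and Hero [8], who first detect the boundary points. Taking a minimum makes detection unnecessary.

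The proof is short because it takes place in the hidden region. One continuity argument transfers all short distances there, after which the only paths to approximate are straight segments. Geodesics, curvature, reach and second derivatives are never used. The remaining ingredients are standard: counting points in cubes, and subdividing a path as in [3,4,7].

Section 2 proves the corrected theorem, together with a partial guarantee for the original weights. Section 3, which is not needed for that proof, disproves the printed statement and determines what the original weights compute.

## 2 C-Isomap with a boundary correction

### 2.1 The model and two geometric facts

Let $Y\subset\mathbf R^d$ be compact and convex with nonempty interior. A *$C^1$ conformal embedding* is an injective map $f:Y\to\mathbf R^D$, continuously differentiable up to the boundary, such that $|f'(y)v|=s(y)|v|$ for all $y\in Y$ and $v\in\mathbf R^d$, with $s(y)>0$. The hidden points $y_1,\dots,y_N$ are independent and uniform in $Y$, and we observe $x_i=f(y_i)$. Write $B(y,t)$ for a closed ball and $\delta(y)$ for the distance from $y$ to $\partial Y$.

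Two conventions left implicit in [1] are necessary. First, $f$ must embed the closed region: if an open interval is wrapped onto a circle minus a point, the data cannot locate the cut. Second, distances are recoverable only up to a common factor, since replacing $Y$ by $2Y$ and $f(y)$ by $f(y/2)$ leaves the law of the data unchanged.

**Short distances are multiplied by $s$.** Integration along the segment $[y,z]\subset Y$ gives
$$|f(z)-f(y)-f'(y)(z-y)|\le |z-y|\max_{u\in[y,z]}\|f'(u)-f'(y)\|.$$
So the quotient $|f(y)-f(z)|/|y-z|$, given the value $s(y)$ when $z=y$, is continuous and positive on the compact set $Y\times Y$. Hence $f$ is bi-Lipschitz, and
$$|f(y)-f(z)|\sim s(y)|y-z|,\qquad s(z)\sim s(y)\qquad\text{as }|y-z|\to0. \tag{1}$$
Here and below, $\sim$ means that the ratio tends to $1$ uniformly.

**The interior is always close.** Fix a ball of radius $a$ in $Y$ and put $A=\operatorname{diam}(Y)/a\ge 2$. Shrinking this ball towards any $y\in Y$ by the factor $t/a$ shows that
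$$Y\cap B(y,At)\ \text{ contains a ball of radius } t\qquad(0<t\le a). \tag{2}$$

### 2.2 The original and corrected algorithms

C-Isomap computes its distances in two stages.

1. Form a graph $G$ by joining $x_i$ and $x_j$ when each is among the $k$ nearest neighbours of the other. (Everything below also holds if only one of the two relations is required. Ties may be broken arbitrarily.)

2. Let $M(i)$ be the average of the $k$ smallest distances from $x_i$ to other data points. Give the edge $ij$ the weight $w_{ij}=|x_i-x_j|/\sqrt{M(i)M(j)}$, and let $L(i,j)$ be the shortest-path distance.

The boundary can only inflate $M(i)$, which suggests the following replacement.

2\*. Define $w^*_{ij}$ and $L^*(i,j)$ in the same way, using
$$M^*(i)=\min\{M(j):\ |x_j-x_i|\le M(i)\log(N/k)\}.$$

This needs no new parameter and no knowledge of $d$, $Y$ or $f$. To fix the overall scale, define $r$ and $c$ by
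$$N\,\frac{\operatorname{vol}B(0,r)}{\operatorname{vol}Y}=k,\qquad c=\frac{d}{d+1}\,r .$$

**Theorem 1.** *In the model of Section 2.1, suppose that $k/\log N\to\infty$ and $k/N\to0$; for example, $k=\lceil\sqrt N\rceil$. Fix $\lambda,\mu>0$. For all sufficiently large $N$, the following hold with probability at least $1-\mu$.*

*(a) For all $i\ne j$ simultaneously,*
$$1-\lambda\le\frac{c\,L^*(i,j)}{|y_i-y_j|}\le1+\lambda .$$

*(b) With $L$ in place of $L^*$, the upper bound holds for all pairs. The lower bound holds for all pairs with $|y_i-y_j|\le\delta(y_i)+\delta(y_j)-Kr$, where $K$ depends only on $Y$ and $f$.*

Part (b) is an analogue of Theorem 4 of [7], which treats unweighted graphs in the flat case.

### 2.3 Proof of convergence

Note that $r\to0$. Implied constants depend only on $Y$ and $f$.

**Counting.** Put $\eta=(\log N/k)^{1/(d+3)}$, so that $\eta\to0$, and tile $\mathbf R^d$ by cubes of diameter $\eta r$. A cube inside $Y$ has an expected number $\nu\asymp\eta^dk$ of sample points, and no cube has a larger expectation.

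We use Bernstein's inequality [9] in this form: for $0<\eta\le1$, a binomial variable with mean at most $\nu$ differs from its mean by more than $\eta\nu$ with probability at most $2e^{-\eta^2\nu/3}$. Here $\eta^2\nu\asymp(\log N)/\eta$, and $O(N)$ cubes meet $Y$. So, with probability tending to $1$, every cube's count is within $\eta\nu$ of its mean. Call this event $E$. The rest of the proof is deterministic, with estimates uniform over samples in $E$.

For $t\le2A$, a ball $B(y,tr)$ contains $O(\eta^{-d})$ cubes, each contributing an error of at most $\eta\nu$ to its count. Its boundary meets $O(\eta^{1-d})$ cubes, each contributing an error of at most $2\nu$. Therefore
$$\frac{\#\{j:|y_j-y|\le tr\}}{k}=v_r(y,t)+O(\eta),\quad\text{where}\quad v_r(y,t)=\frac{\operatorname{vol}(Y\cap B(y,tr))}{\operatorname{vol}B(0,r)}. \tag{3}$$

We now apply (2) at two scales.

- A ball of radius $\eta r$ inside $Y$ contains a whole cube, and so a sample point. Thus every point of $Y$ is within $h=A\eta r=o(r)$ of a sample point.
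- A ball of radius $2r$ inside $Y$ contains at least $k+1$ sample points by (3). Hence so does $B(y,2Ar)$, for every $y\in Y$. As $f$ is bi-Lipschitz, the $k$ nearest neighbours of a sample point, chosen in either space, are within $O(r)$ of it in both spaces.

**Weights.** Let $m_i$ be the mean distance from $y_i$ to its $k$ nearest hidden neighbours. Both $m_i$ and $M(i)$ minimise an average distance over sets of $k$ other indices, and (1) applies to both minimising sets. So $M(i)\sim s(y_i)m_i$.

Let $n_i(t)$ count the other sample points in $B(y_i,tr)$. The proportion of the $k$ nearest that lie outside this ball is $(1-n_i(t)/k)_+$, so
$$m_i=r\int_0^{2A}\bigl(1-n_i(t)/k\bigr)_+\,dt .$$
Define
$$b_r(y)=\frac{d+1}{d}\int_0^{2A}\bigl(1-v_r(y,t)\bigr)_+\,dt .$$
We have $v_r(y,t)\le t^d$, with equality when $tr\le\delta(y)$. Since $\int_0^1(1-t^d)\,dt=d/(d+1)$, estimate (3) gives
$$M(i)\sim c\,s(y_i)\,b_r(y_i),\qquad b_r\ge1,\qquad b_r(y)=1\ \text{ if }\delta(y)\ge r. \tag{4}$$

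Call a point *deep* if $\delta(y)\ge r$. The search radius $M(i)\log(N/k)$ has order $r\log(1/r)$. This tends to $0$, so (1) and (4) give $M(j)\ge(1-o(1))\,c\,s(y_i)$ for every candidate $j$ in the minimum. It is also much larger than $r$, so some candidate is deep: take a sample point within $h$ of the centre of a ball of radius $2r$ in $Y\cap B(y_i,2Ar)$. Thus $M^*(i)\sim c\,s(y_i)$, and by (1),
$$c\,w^*_{ij}\sim|y_i-y_j|\qquad\text{on every edge of }G. \tag{5}$$

**Paths.** Summing (5) along any path and using the triangle inequality proves the lower bound in (a).

For the upper bound, put $\ell=|y_i-y_j|$. If $\ell\le r/3$, then (1), (4) and $c\ge r/2$ give $|x_i-x_j|<\min\{M(i),M(j)\}$. A point closer than the mean neighbour distance is itself a neighbour. So $ij$ is an edge, and (5) applies.

If $\ell>r/3$, cut $[y_i,y_j]$ into $\lceil4\ell/r\rceil\le8\ell/r$ equal pieces, and move each interior cut point to a sample point within $h$. Consecutive points are at most $r/4+2h\le r/3$ apart, so they are equal or adjacent. The resulting path has hidden length at most $\ell(1+16h/r)\sim\ell$. By (5), this proves (a).

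**The original weights.** Since $M^*\le M$, we have $L\le L^*$, which is the upper bound in (b). By (4), relation (5) also holds for $w_{ij}$ when both ends are deep. This gives the lower bound for any path whose vertices are all deep.

For any other path from $i$ to $j$, consider its maximal initial and final runs of deep vertices, which are disjoint and possibly empty. Edges have hidden length $O(r)$, so these runs have hidden lengths at least $\delta(y_i)-Kr/2$ and $\delta(y_j)-Kr/2$, for a constant $K$. Under the condition in (b), they alone have total hidden length at least $|y_i-y_j|$. ∎

## 3 C-Isomap with the original weights

In [1] the inequality of Theorem 1(a) is asserted for $L$, with $f$ of class $C^2$ and a suitable $k$. That paper specifies, when it first displays the inequality, that it covers all pairs at once. We show that no $k$ achieves this, and then find the true limit.

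### 3.1 No neighbourhood size succeeds

**Theorem 2.** *Let $Y=[0,1]^d$, let $f$ be the inclusion in $\mathbf R^D$, and let $0<\lambda<1/3$. For any sequence $k=k(N)$ with $1\le k<N$, the probability that some $\kappa>0$ satisfies*
$$1-\lambda\le\frac{\kappa\,L(i,j)}{|y_i-y_j|}\le1+\lambda\qquad\text{for all }i\ne j$$
*tends to $0$.*

*Proof.* Put $\rho_{ij}=L(i,j)/|y_i-y_j|$. The event in question forces $G$ to be connected and $\max\rho/\min\rho\le(1+\lambda)/(1-\lambda)<2$.

Let $m(z)$ be the mean of the second through $(k+1)$th smallest distances from $z$ to the sample. Then $m(y_i)=M(i)$, and $m$ is $1$-Lipschitz because each ordered distance is (compare the distance to a measure in [10]).

Let $u_i\le M(i)$ be the distance from $y_i$ to its nearest neighbour. An edge at $i$ has some length $u\ge u_i$, and so has weight at least $u/(M(i)+u)\ge u_i/(M(i)+u_i)$. Every path from $i$ to its nearest neighbour begins with such an edge. Also $L(i,j)\le w_{ij}$ on edges. Hence
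$$\max\rho\ge\frac1{M(i)+u_i}\ \text{ for each }i,\qquad \min\rho\le\frac1{\sqrt{M(i)M(j)}}\ \text{ for each edge }ij. \tag{6}$$
By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant.

*Suppose $k\to\infty$.* Fix $z\in Y$ and let $n(t)$ count the sample points in $B(z,t)$. Then
$$m(z)=\int_0^\infty\phi(n(t))\,dt,\qquad \phi(n)=\min\{1,(k+1-n)_+/k\}.$$
Define $\bar m(z)$ by replacing $n(t)$ with its expectation. That expectation is at most $k(t/r)^d$, so $\bar m(z)\ge r/2$.

Put $\tau=\sqrt d\,(2k/N)^{1/d}=O(r)$. The ball $B(z,\tau)$ contains either all of $Y$ or a subcube of volume $2k/N$. By Chebyshev's inequality, both integrands therefore vanish beyond $\tau$ with probability tending to $1$. For $t\le\tau$ the variance of $n(t)$ is $O(k)$, and $\phi$ is $(1/k)$-Lipschitz. So the two integrals over $[0,\tau]$ have expected absolute difference $O(r/\sqrt k)$. It follows that $m(z)/\bar m(z)\to1$ in probability.

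Let $p$ be the centre of the cube. For uniform $y$, the variables $|y|$ and $2|y-p|$ have the same law. Consequently
$$\bar m(0)=2\,\bar m(p).$$
In probability, the two sample points nearest to a fixed $z$ are within $O(N^{-1/d})=o(r)$ of it. The two nearest to $0$ thus have $M\sim\bar m(0)$, and are close enough to be adjacent. The one nearest to $p$ has $M(i)+u_i\sim\bar m(p)$. Now (6) gives $\max\rho/\min\rho\ge2-o(1)$ in probability.

*Suppose $k$ is constant.* Fix $\varepsilon>0$ and divide $Y$ into $\lceil N^{1/d}/\varepsilon\rceil^d$ equal cubes. The counts in any two cubes converge jointly to independent Poisson variables of mean $\varepsilon^d$. So the proportion of cubes holding more than $k$ points has a positive limiting mean and vanishing variance. With probability tending to $1$ there is such a cube, and then
$$M_{\min}=\min_iM(i)\le\sqrt d\,\varepsilon N^{-1/d}.$$
On the other hand, $M(1)\ge u_1$, and $\Pr(u_1\le tN^{-1/d})=O(t^d)$ by a union bound. As $\varepsilon$ is arbitrary, $M(1)/M_{\min}\to\infty$ in probability. If $G$ is connected then vertex $1$ has an edge, and (6) gives $\max\rho/\min\rho\ge\frac12\sqrt{M(1)/M_{\min}}$. ∎

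### 3.2 The limiting metric

Define
$$\theta(y)=\lim_{t\downarrow0}\frac{\operatorname{vol}(Y\cap B(y,t))}{\operatorname{vol}B(y,t)},\qquad \Lambda(y,z)=\inf_\gamma\int_\gamma\theta^{1/d}.$$
The limit exists because the ratio is monotone, by convexity. The infimum is over rectifiable curves in $Y$ from $y$ to $z$, and the integral is with respect to arc length. We have $\theta=1$ in the interior and $\theta\le1/2$ on the boundary, so $\Lambda$ discounts travel along the boundary.

**Theorem 3.** *Under the hypotheses of Theorem 1, $\max_{i,j}|c\,L(i,j)-\Lambda(y_i,y_j)|\to0$ in probability.*

*Proof.* Put $g_r=1/b_r$, so that $1/(4A)\le g_r\le1$. On $E$, relations (1) and (4) give
$$c\,w_{ij}\sim\sqrt{g_r(y_i)g_r(y_j)}\;|y_i-y_j|\qquad\text{on every edge.} \tag{7}$$
Moving $y$ by $\varepsilon r$ changes $v_r(y,t)$ by $O(\varepsilon)$ for $t\le 2A$, so $g_r$ is $O(1/r)$-Lipschitz. As $r\downarrow0$, the convex sets $(Y-y)/r$ increase, so $v_r(y,t)\uparrow\theta(y)t^d$. Since $\theta\ge A^{-d}$ by (2), integration gives $g_r\uparrow\theta^{1/d}$.

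The function $\Lambda$ obeys the triangle inequality and $\Lambda(y,z)\le|y-z|$, so it is continuous. By compactness, it suffices to prove $cL(i,j)\to\Lambda(y,z)$ along any sequence of samples in $E$ and indices $i,j$ for which $N\to\infty$, $y_i\to y$ and $y_j\to z$.

For the upper bound, fix a curve $\gamma$ from $y$ to $z$ and extend it by segments to $y_i$ and $y_j$. Cut it into $O(1/\sqrt{hr})$ arcs of length at most $\sqrt{hr}=o(r)$, and move each interior cut point to a sample point within $h$. As in Section 2.3, this gives a path in $G$. Each step is at most $2h$ longer than its arc, for a total excess of $O(\sqrt{h/r})=o(1)$. The values of $g_r$ at the ends of a step are within $o(1)$ of its values on the arc. So (7) gives
$$cL(i,j)\le\int_\gamma g_r+o(1)\le\int_\gamma\theta^{1/d}+o(1).$$

For the lower bound we use a standard compactness argument, as in [4]. Draw the shortest paths as polygons in $Y$, parametrised at constant speed on $[0,1]$. Their lengths are bounded, by (7) and the upper bound. By the Arzelà–Ascoli theorem there is a subsequence along which $cL(i,j)$ tends to its lower limit, the lengths tend to some $\ell$, and the polygons converge uniformly to an $\ell$-Lipschitz curve $\gamma$ from $y$ to $z$.

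Fix $r_0>0$. The function $g_{r_0}$ is continuous, $g_r\ge g_{r_0}$ eventually, and the edge lengths tend to $0$. Hence (7) gives
$$\liminf cL(i,j)\ge\ell\int_0^1g_{r_0}(\gamma(t))\,dt\ge\int_\gamma g_{r_0}.$$
As $r_0\downarrow0$, the last integral increases to $\int_\gamma\theta^{1/d}\ge\Lambda(y,z)$. ∎

### 3.3 Example

In the conformal fishbowl of [1], $Y$ is a disk, say of radius $1$. For two points within $1/2$ of the centre, $\Lambda$ is the Euclidean distance, because a curve that touches the rim costs at least $1$. Two rim points a quarter-turn apart have distance $\sqrt2$, but the arc between them costs only $\pi/(2\sqrt2)$. In the limit they are recovered at no more than $\pi/4\approx0.79$ of their true distance.

By continuity of $\Lambda$, the ratio is below $0.8$ on an open set of pairs. So for $\log N\ll k\ll N$, the error of the original weights affects a positive proportion of well-separated pairs.

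## 4 Conclusion

For uniform samples from a conformally embedded compact convex region, with $\log N\ll k\ll N$, the mean neighbour distance measures the conformal factor in the interior and overestimates it near the boundary. The overestimate makes the printed C-Isomap theorem false and leads to the metric $\Lambda$. Because the error has only one sign, a local minimum removes it. The all-pairs conclusion then follows from the continuity of a difference quotient, a count of points in cubes, and the subdivision of a segment.
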